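\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\F{\mathcal F}\def\Y{\mathcal Y}
\def\tr{\operatorname{tr}}\def\Cov{\operatorname{Cov}}\def\supp{\operatorname{supp}}
\def\<{\langle}\def\>{\rangle}
\title{The distance between Gram matrices of log-concave samples below the effective dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We find the asymptotically optimal error for telling apart two centered log-concave distributions on $\RR^d$, each known up to a rotation. We assume that their covariance matrices have asymptotically equal Hilbert--Schmidt norms, and that the number of samples is at most $d^{-\varepsilon}$ times the effective dimension $\tr\Sigma^2/\|\Sigma\|^2$ of each. No symmetry, smoothness or independence of coordinates is needed. The answer depends on the lengths of the samples and on the conditional cumulants of bounded order of their inner products. If only the inner products of distinct samples are observed, a polynomial of bounded degree gives an asymptotically optimal test. As an application, for a linear image of i.i.d.\ coordinates with any given log-concave law, $d^{1-\varepsilon}$ samples do not suffice to estimate an entry of the inverse covariance matrix consistently, even when the condition number is at most $2$.
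\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent samples from a log-concave distribution on $\RR^d$. When $n$ is a large multiple of $d$, the empirical covariance matrix is accurate \cite{ALPT}. Eldan \cite{E1} showed that when $n<d/3$, even the conditional correlation of two coordinates of a Gaussian vector cannot be estimated.

His argument has two steps. First, once the sample is rotated by a uniformly random orthogonal matrix, all of its information is in the Gram matrix $Gr=(\<X_i,X_j\>)_{i,j\le n}$. Second, two Gram matrices are compared by means of the Wishart density. The first step applies to every distribution, so the total variation distance between Gram matrices governs every test between two distributions of unknown orientation. The second step needs a formula for the density. Our goal is to carry it out for a general pair of log-concave distributions.

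We begin with some notation. Let $\mu,\nu$ be centered log-concave probability measures on $\RR^d$, possibly supported on subspaces, with covariance matrices $\Sigma_\mu,\Sigma_\nu$. All objects depend on $d\to\infty$. We fix $\varepsilon>0$ and assume that
\begin{equation}\label{H}
\tr\Sigma^2=1+o(1),\qquad n\|\Sigma\|^2\le d^{-\varepsilon},\qquad\text{for }\Sigma=\Sigma_\mu\text{ and }\Sigma=\Sigma_\nu .
\end{equation}
The first condition puts the measures on a common scale. For bounded condition number, the second allows $n$ of order $d^{1-\varepsilon}$.

Let $W=(\<X_i,X_j\>)_{i<j}$. For a loopless multigraph $G$ on $\{1,\dots,n\}$, let $\kappa_G$ be the joint cumulant of the coordinates of $W$ indexed by the edges of $G$. Let $G!$ be the product of the factorials of the edge multiplicities. For an integer $D$, define
\begin{equation}\label{Delta}
\Delta^2=\sum_{G:\ 1\le\#\text{edges}\le D}\frac{(\kappa_G(\mu)-\kappa_G(\nu))^2}{G!}.
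\end{equation}
Let $\Gamma$ be an independent standard Gaussian variable, and $\Phi$ its distribution function.

\begin{theorem}\label{T1}
For all $\varepsilon,K>0$ and every fixed $D\ge D(\varepsilon,K)$, assumption \eqref{H} implies
$$d_{TV}(W^\mu,W^\nu)=2\Phi(\Delta/2)-1+o(1),\qquad d_{TV}(W^\mu,W^\nu)=O(\Delta+d^{-K}).$$
Moreover, there is a polynomial $T$ of degree at most $D$ such that
$$\PP_\nu(T(W)>0)-\PP_\mu(T(W)>0)=d_{TV}(W^\mu,W^\nu)-o(1).$$
\end{theorem}

Thus, within the range \eqref{H}, the transition from indistinguishable to distinguishable occurs at
$$n\asymp\min_G|\kappa_G(\mu)-\kappa_G(\nu)|^{-2/v(G)}.$$
Here $G$ runs over the finitely many connected multigraphs with at most $D$ edges, and $v(G)$ is the number of vertices. In particular, if $\mu$ and $\nu$ have the same moments up to order $D$, the distance is $O(d^{-K})$.

For example, suppose that both measures are obtained by rescaling i.i.d.\ coordinates with the same log-concave law. If $G$ has $k$ edges, then $\kappa_G=c_G\tr\Sigma^k$. The constant is $1$ for a cycle and $0$ if $G$ has a vertex of degree one. Whatever the law of the coordinates, as $n\to\infty$,
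\begin{equation}\label{example}
\Delta^2=(1+o(1))\sum_{k=2}^D\frac{n^k}{2k}\big(\tr\Sigma_\mu^k-\tr\Sigma_\nu^k\big)^2 .
\end{equation}

The diagonal of $Gr$ need not be close to Gaussian, so we include it by conditioning. Let $N$ be the vector of squared lengths $|X_i|^2$, rounded down to multiples of $d^{-b}$. Define $\Delta(x)$ as in \eqref{Delta}, with cumulants conditional on $N=x$. Set $\Delta(x)=0$ if $x$ has probability zero under either measure.

\begin{theorem}\label{T2}
Assume \eqref{H}. If the constants $b$ and $D$ are large enough, depending only on $\varepsilon$, then
$$d_{TV}(Gr^\mu,Gr^\nu)=d_{TV}\big((N^\mu,\Gamma),\ (N^\nu,\Gamma+\Delta(N^\nu))\big)+o(1).$$
\end{theorem}

For this testing problem, the whole randomly rotated sample is therefore worth its lengths and one Gaussian observation. We record two consequences.

\begin{corollary}\label{C1}
For every $\varepsilon>0$ there are constants $R,K$ with the following property. If \eqref{H} holds, and the Gram matrices of $R$ samples from $\mu$ and from $\nu$ are within $d^{-K}$ in total variation, then those of $n$ samples are within $o(1)$.
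\end{corollary}

\begin{corollary}\label{C2}
Let $Z\in\RR^d$ have i.i.d.\ coordinates with a fixed, known log-concave law of mean $0$ and variance $1$. For every $\varepsilon>0$ there is $c>0$ such that every estimator $F$ based on $n\le d^{1-\varepsilon}$ independent copies of $AZ$ satisfies
$$\sup_{A:\ I\preceq AA^T\preceq2I}\PP\big(|F-((AA^T)^{-1})_{1,2}|\ge c\big)\ge\tfrac12-o(1).$$
\end{corollary}

Here is an outline of the proof. We add a little Gaussian noise to $W$ and show that the gradient of its log-density, the score, is a polynomial of bounded degree up to an error $d^{-K}$. Cumulant estimates provide a candidate polynomial, and Edgeworth expansions show that it is correct as far as subsamples of bounded size can tell. The main step, Proposition \ref{main}, passes from these subsamples to the whole sample. If no small submatrix carries information about a function of a few samples, we replace that function by a much smaller one which involves a few more samples and has nearly the same conditional expectation given the whole matrix. Then we iterate. Finally, we integrate the difference of the two scores along the Ornstein--Uhlenbeck flow.

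Most earlier work compares $W$ with a Gaussian vector. For standard Gaussian samples the threshold is $n\asymp d^{1/3}$ \cite{BDER,JL}, and the limiting distance was computed in \cite{RR}. It agrees with the term $k=3$ of \eqref{example}. The threshold was extended to i.i.d.\ log-concave coordinates in \cite{BG}, up to logarithms, and to anisotropic Gaussian samples in \cite{EM,BBH}. Sums of independent rank-one matrices are treated in \cite{M}, and a single inner product of general log-concave vectors in \cite{JLV}. The closest precedent for a polynomial description up to $n=d^{1-\varepsilon}$ is \cite{ChW}, for the standard Wishart matrix. Cycle counts were used for spectrum estimation in \cite{KV1}, and Gaussian analogues of Corollary \ref{C2} appear in \cite{VG,KV2}. The last assertion of Theorem \ref{T1} confirms, in this setting, the expectation that low-degree polynomials give the best efficient tests (see \cite{KWB}). Here they match all tests.

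Several tools are borrowed: higher-order Stein kernels \cite{F}, ordering arguments for graph sums \cite{MS}, and Gaussian localization with a trace potential \cite{E2}. Appell polynomials and cumulant bounds also appear in recent proofs of the KLS conjecture \cite{BKL,BK}. The earlier logarithmic bound \cite{K} suffices for us.

\section{Proof of the theorems}

\subsection{Preliminaries}

Constants and $o(1)$ terms may depend on fixed parameters, such as $\varepsilon$, degrees and exponents. They are uniform in everything else. A quantity is \emph{negligible} if it is $O(d^{-K})$ for every $K$. An event is \emph{overwhelming} if its complement has negligible probability. We write $U\prec x$ if $|U|\le d^{o(1)}x$ is overwhelming. By a diagonal argument, it suffices to prove such statements with arbitrary fixed powers of $d$.

We use four known facts.

(A) \cite{K} A log-concave measure in dimension $O(d)$ has Poincar\'e constant at most $C\log d\,\|\Cov\|$. Hence a $1$-Lipschitz function deviates from its mean by $\prec\|\Cov\|^{1/2}$. An isotropic log-concave density in dimension $k\le d$ is at most $(C\log d)^k$.

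(B) \cite{CW} Under a log-concave measure $\pi$, a Hilbert-valued polynomial of degree $m$ satisfies $\|u\|_q\le(Cq)^m\|u\|_2$ for $q\ge2$. By H\"older's inequality, $\|u\|_{L^2(L\pi)}\le(Cq)^m\|u\|_{L^2(\pi)}$ for every probability density $L\le e^q$.

(C) For a tensor $B$, let $|B|$ be its Hilbert--Schmidt norm. Let $\|B\|$ be its largest operator norm over all splittings of its indices into two nonempty sets. Consider a full contraction of several tensors, none contracted with itself, and list them in any order. The result is at most the product of $\|B\|$ over the tensors with both an earlier and a later neighbour, and of $|B|$ over the others. This follows by applying the tensors one after another as operators.

(D) The Appell tensors of a random vector $V$ are defined by the formal series $e^{\<z,x\>}/\EE e^{\<z,V\>}=\sum_m\<H_m(x),z^{\otimes m}\>/m!$. For symmetric tensors $B_l$, the expectation $\EE\prod_l\<B_l,H_{m_l}(V)\>$ is a sum over the partitions of all the indices in which no block lies within one factor. Each term contracts $\bigotimes B_l$ with one cumulant tensor $\kappa$ of $V$ per block. The joint cumulant of the factors is the sum of the connected terms \cite{GS}. When bounding a term by (C), we list each block right after the first factor it meets, so that it contributes $\|\kappa\|$.

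\begin{lemma}\label{appell}
Let $\pi$ be log-concave in dimension $O(d)$, with $\|\Cov\|\le d^{o(1)}$ and Appell tensors $H_m$. Let $L\le d^{O(1)}$ be a probability density with respect to $\pi$. Then
$$\Big|\int FLH_m\,d\pi\Big|\le d^{o(1)}\|F\|_{L^2(L\pi)},\qquad|\kappa_m(L\pi)-\kappa_m(\pi)|\le d^{o(1)},$$
and $\|\kappa_m(L\pi)\|\le d^{o(1)}$ for $m\ge2$.
\end{lemma}
\begin{proof}
For $m\ge1$ we have $\EE H_m=0$ and $\nabla\<B,H_m\>=m\<B,H_{m-1}\>$. So (A) gives $\|\<B,H_m\>\|_2\le d^{o(1)}|B|$, and (B) gives the first claim. The two cumulant generating series differ by $\log\sum_m\<\int LH_m\,d\pi,z^{\otimes m}\>/m!$, which gives the second. Finally, (D) with two factors expresses $\<\kappa_m(\pi),B\otimes B'\>$ through a covariance of Appell polynomials and lower cumulants. The third claim follows by induction.
\end{proof}

We now fix the setting of the next four subsections. Write $\mu$ as the image under $\Sigma^{1/2}$ of an isotropic log-concave measure $\mu_0$, where $\Sigma=\Sigma_\mu$. Put
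$$\delta=\|\Sigma\|,\qquad\eta=\sqrt n\,\delta\le d^{-\varepsilon/2}.$$
To allow for conditioning on lengths, we let $X_1,\dots,X_n$ be independent with laws $L_i\mu_0$, where $L_i\le d^{O(1)}$. An overwhelming event for boundedly many samples of $\mu_0$ remains overwhelming for these. From now on,
$$W_{ij}=\<X_i,\Sigma X_j\>,\qquad Y=aW+\sigma\xi,\qquad a^2+\sigma^2=1,$$
where $a,\sigma\ge0$ and $\xi$ is an independent standard Gaussian vector. Put $s^2=a^2\tr\Sigma^2+\sigma^2=1+o(1)$. In an eigenbasis of $\Sigma$, the arithmetic--geometric mean inequality gives, for a tensor of order $m\ge2$,
\begin{equation}\label{amgm}
|(\Sigma^{1/2})^{\otimes m}B|^2\le\|B\|^2\tr\Sigma^m\le C\|B\|^2\delta^{m-2}.
\end{equation}

\subsection{Polynomials in the Gram matrix}

\begin{lemma}\label{cum}
Each coordinate of $Y$ has mean at most $d^{o(1)}\delta$ in absolute value. The cumulant tensors of $Y$ satisfy $\|\kappa_2-s^2I\|\le d^{o(1)}\eta$, and $\|\kappa_m\|\le d^{o(1)}\eta^{m/4}$ for $m\ge3$.
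\end{lemma}
\begin{proof}
It suffices to treat $Y=W$. We omit factors $d^{o(1)}$. Let $G$ have $m$ edges and $v$ non-isolated vertices. By independence, $\kappa_G=0$ unless $G$ is connected. Counting a double edge as a cycle, we claim that
\begin{equation}\label{graph}
|\kappa_G|\le\delta^{m-2}\ \text{ for cycles},\qquad|\kappa_G|\le\delta^{\max(v-1,\,m/2-1)}\ \text{ otherwise}.
\end{equation}
By the formula for cumulants of products \cite{LS}, $\kappa_G$ is a sum of contractions of cumulant tensors of the vectors $\Sigma^{1/2}X_i$. Each contraction follows a connected multigraph $G'$, obtained by splitting vertices of $G$, with $v'\ge v$ vertices.

Order these vertices so that each one after the first has an earlier neighbour. Call a vertex \emph{extreme} if it has degree at least two and its neighbours are all earlier or all later. By Lemma \ref{appell} and \eqref{amgm}, a vertex of degree $k$ contributes $\delta^{k/2-1}$ to (C) if it is extreme, and $\delta^{k/2}$ otherwise. With $x$ extreme vertices, the contraction is at most $\delta^{m-x}$. Clearly $x\le1+m/2$.

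If $G'$ is a cycle, we can take $x=2$. In that case either $G=G'$ or $v\le m-1$, and \eqref{graph} follows. Otherwise we can achieve $x\le m-v'+1$, as follows. Give each vertex after the first an \emph{excess}, equal to its number of edges to earlier vertices minus one. The excesses sum to $m-v'+1$, and an extreme vertex has excess at least one. If $G'$ has a vertex of degree one, start there. If not, some cycle contains a vertex $w$ of degree at least three. Start by going around this cycle, ending at $w$. Then $w$ has excess at least two, or has excess one and is not extreme. This pays for the first vertex and proves \eqref{graph}.

Now fix a splitting of the $m$ indices and a pattern of coincidences among their endpoints. If the two sides share $v_0$ vertices, Schur's test bounds the contribution to $\|\kappa_m\|$ by $n^{(v-v_0)/2}\max|\kappa_G|$. Here $v_0\ge1$, and $v_0\ge2$ for cycles. This gives $\eta^{m-2}$ for cycles and $\eta^{\max(1,m/2-1)}$ otherwise. Finally, the second bound of Lemma \ref{appell} shows that the variance of $W_{ij}$ is $\tr\Sigma^2+O(\delta)$.
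\end{proof}

For a polynomial $u$ in $Y$, define its \emph{symbol} by
$$\hat u(z)=\EE u(Y+z)=\sum_m\<\hat u_m,z^{\otimes m}\>/m!,$$
so that $u=\sum_m\<\hat u_m,H_m\>/m!$. Put
$$(u,h)=\sum_m\<\hat u_m,\hat h_m\>/m!=\EE[\hat u(\nabla)h].$$
Fix a coordinate $e$. Let $\varphi_D$ be the polynomial of degree at most $D$ such that $\EE[\varphi_Du]=\EE\,\partial_eu$ whenever $\deg u\le D$.

\begin{lemma}\label{poly}
For polynomials of bounded degree,
$$\EE[uh]=(u,h)+o(\|u\|_2\|h\|_2),\qquad\|u\|_4+\|\nabla u\|_2\le C\|u\|_2 .$$
For fixed $D'>D\ge1$, we have $\|\varphi_D\|_2\le C$ and $\|\varphi_{D'}-\varphi_D\|_2\le C\eta^{D/8}$.
\end{lemma}
\begin{proof}
Write $\EE[uh]=(u,\mathcal Ah)$. By (D) and Lemma \ref{cum}, $\mathcal A=I+o(1)$. Its block between degrees $l\ne m$ has norm at most $d^{o(1)}\eta^{|l-m|/4}$, since at least $|l-m|$ indices lie in blocks of size at least three. The gradient bound is clear for symbols, and the $L^4$ bound is (D) with four factors.

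The polynomial $\varphi_D$ solves the equation $\mathcal A\varphi=Y_e-\EE Y_e$, truncated to degrees at most $D$. If degree $m$ is given the weight $\eta^{-m/8}$, then $\mathcal A$ is still $I+o(1)$. So the part of $\hat\varphi_D$ of degree $m$ is $O(\eta^{(m-1)/8})$. Hence $\varphi_D$ solves the equation for $\varphi_{D'}$ up to $O(\eta^{D/8})$.
\end{proof}

\subsection{A bounded number of random marginals}

From now on $\sigma\ge d^{-O(1)}$. Let $\Lambda=e^{\sqrt{\log d}}$. Call a log-concave measure on $\RR^d$ \emph{regular} if its covariance matrix $C$ satisfies $\|C\|\le\Lambda^{O(1)}$ and $\tr(C\Sigma^2)\ge\Lambda^{-O(1)}$.

Fix $r$ and $k$. Let $V=(V_1,\dots,V_r)$ have law $\pi$, a product of regular measures with covariances $C_i$. Let $\theta_j=a\Sigma X_j$, $j\le k$, be independent of $V$. With independent standard Gaussians $\xi_{ij}$, put
$$y_{ij}=\<V_i,\theta_j\>+\sigma\xi_{ij},\qquad O_j=(\theta_j,(y_{ij})_i),\qquad v(z)=\Big(\sum_jz_{ij}\theta_j\Big)_{i\le r}.$$
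For $g\in L^2(\pi)$ and a large constant $M$, the Appell and cumulant tensors of $\pi$ define polynomials $c^g=\sum c^g_\beta z^\beta$ and $\ell=\sum\ell_\beta z^\beta$ by
$$c^g(z)=\sum_{m<M}\frac{\<\EE[gH_m],v(z)^{\otimes m}\>}{m!},\qquad
\sum_{m=2}^M\frac{\<\kappa_m,v(z)^{\otimes m}\>}{m!}=\frac12\sum s_{ij}^2z_{ij}^2+\ell(z),$$
where $s_{ij}^2=\<C_i\theta_j,\theta_j\>$. By (A) and (B), $s_{ij}^2-a^2\tr(C_i\Sigma^2)\prec\delta$. Let $\phi$ be the Gaussian density with independent coordinates which have the means and variances of the $y_{ij}$ given $\theta$.

Let $\supp\beta$ be the set of indices $j$ occurring in $\beta$. Let $\theta^\beta$ be the corresponding tensor product of the $\theta_j$, each placed in its block $i$. For a fixed, possibly Hilbert-valued, tensor $B$,
\begin{equation}\label{contr}
\<B,\theta^\beta\>\prec\delta^{\max(|\supp\beta|,\,|\beta|/2)}|B|,\qquad
\ell_\beta\prec\delta^{\max(|\supp\beta|-1,\,|\beta|/6)} .
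\end{equation}
To see this, we may take $L_j=1$. The second moment operator of $\theta_j^{\otimes m}$ has norm at most $\delta^2$ for $m=1$. In general its norm is at most $(\EE\<\theta_j,\theta_j'\>^{2m})^{1/2}\le C\delta^m$, where $\theta_j'$ is an independent copy. Independence and (B) give the first bound. For the second, contract first with all copies of one $\theta_j$, using $|\theta_j|\prec1$ and Lemma \ref{appell}. This gives the exponent $|\supp\beta|-1$. The same second moment argument for $\Sigma^{1/2}X_j$, together with \eqref{amgm}, gives the exponent $|\beta|/2-1$. The nonzero quadratic terms of $\ell$ have support of size two, so \eqref{contr} follows.

\begin{lemma}\label{edge}
Let $\|g\|_2\le d^{O(1)}$ and fix $K$. If $M$ is large enough, then with overwhelming probability in $\theta$, the signed density of $y$ under $g\pi$ is
$$p_g=c^g(-\partial)\sum_{l\le M}\frac{\ell(-\partial)^l}{l!}\,\phi+O(d^{-K}),\qquad\text{uniformly in }y.$$
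\end{lemma}
\begin{proof}
We may assume that $V$ is centered and $\|g\|_2\le1$. By (A) and the Riesz representation theorem, every $R\in L^2(\pi)$ has a vector field $R'$ such that $\|R'\|_2\le d^{o(1)}\|R\|_2$ and $\Cov(R,f)=\EE\<R',\nabla f\>$ for all $f\in H^1(\pi)$. Iterating from $R_0=g$ gives
$$\EE[gf]=\sum_{m<M}\<\EE R_m,\EE\nabla^mf\>+\EE\<R_M,\nabla^Mf\>.$$
Testing on Appell polynomials identifies the symmetric part of $\EE R_m$ as $\EE[gH_m]/m!$. Take $f=e^{i\<v(z),V\>}$, and apply \eqref{contr} to $R_M$ as an $L^2(\pi)$-valued tensor. With overwhelming probability,
$$\EE[gf]=c^g(iz)\,\EE f+O(\delta^{M/3})\qquad\text{for all }|z|\le\delta^{-1/10}.$$
Taking for $g$ the coordinates of $V$ gives a linear differential equation for $\EE f$ along rays. In this range $\ell(iz)\prec\delta^{1/15}$, so solving the equation yields, for large $M$,
\begin{equation}\label{low}
\EE[gf]=c^g(iz)\exp\Big(\ell(iz)-\tfrac12\sum s_{ij}^2z_{ij}^2\Big)+O(d^{-K-rk}).
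\end{equation}

The Fourier transform of $p_g$ is $\EE[gf]e^{-\sigma^2|z|^2/2}$. It remains to show that the frequencies $|z|>\delta^{-1/10}$ make a negligible contribution. The noise takes care of this when $\sigma\ge1/2$, and always for $|z|>d/\sigma$. So assume $a\ge1/2$. Then $s_{ij}^2\ge d^{-o(1)}$, and \eqref{low} shows that $\EE_\theta|\EE[gf]|$ is negligible when $|z|=\delta^{-1/10}$. We reduce larger frequencies to this one.

Let $\sqrt\delta\le\lambda\le1$, and let $U$ be $V_i$ plus $\lambda$ times an independent standard Gaussian vector. We claim that the law of $V_i/\lambda$ given $U$ is regular with overwhelming probability. It is more log-concave than the standard Gaussian, so its Poincar\'e constant is at most $1$ and its covariance satisfies $C_U\preceq I$. Since $\nabla_U\EE[V_i|U]=C_U$, fact (A) for $U$ gives
$$\<C_iw,w\>\le\lambda^2\EE\<C_Uw,w\>+\Lambda^{O(1)}\EE|C_Uw|^2\le\Lambda^{O(1)}\EE\<C_Uw,w\>.$$
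Thus $\EE\tr(C_U\Sigma^2)\ge\Lambda^{-O(1)}$. The gradient of $\tr(C_U\Sigma^2)$ is $\lambda^{-1}\Cov(|\Sigma\bar V|^2,\bar V\mid U)$, where $\bar V$ is $V_i/\lambda$ conditionally centered. Its norm is at most $2\lambda^{-1}(\tr\Sigma^4)^{1/2}\le C\sqrt\delta$. The claim now follows from concentration.

Given $\delta^{-1/10}<|z|\le d/\sigma$, boundedly many such conditionings, performed in every block, rescale $|z|$ to $\delta^{-1/10}$. Apply the previous bound conditionally, and use Cauchy--Schwarz on the exceptional event. This shows that $\EE_\theta|\EE[gf]|$ is negligible, uniformly in $z$. Integration in $z$, Markov's inequality and Fourier inversion finish the proof.
\end{proof}

\begin{lemma}\label{cluster}
Suppose instead that $V$ has law $L\pi$, where $L\le d^{O(1)}$, and let $\EE F(V)^2\le1$. For every $K$ there are functions $m_T$ of $(O_j)_{j\in T}$, for $T\subset\{1,\dots,k\}$, such that
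$$m_\emptyset=\EE F,\qquad|m_T|\le d^{o(1)}\delta^{|T|},\qquad\Big\|\EE[F|O_1,\dots,O_k]-\sum_Tm_T\Big\|_1=O(d^{-K}).$$
\end{lemma}
\begin{proof}
The conditional expectation is $p_{FL}/p_L$. Apply Lemma \ref{edge} to both densities, with precision much finer than $d^{-3K}$. By Lemma \ref{appell}, the coefficients $c^{FL}_\beta$ and $c^L_\beta$ obey the first bound in \eqref{contr} with $|B|=1$.

The distance of $y$ from the mean of $\phi$ is $\prec1$. In that region the expansion of $p_L$ is $(1+o(1))\phi$, so $\PP(\phi(y)<d^{-3K})=O(d^{-2K})$. Outside these exceptional events, divide both expansions by $\phi$ and expand the ratio in powers of the small quantities $c_\beta^L$, $\beta\ne0$, and $\ell_\beta$. Boundedly many terms give precision $d^{-K}$. Their coefficients are polynomials in the centered $y_{ij}$ and the inverse variances, so they are $\prec1$.

Consider a monomial, and let $T$ be the union of the supports of its variables. These supports form a hypergraph on $T$. Let $T_0$ be the union of the components which contain the support of a $c$-variable. Set all variables outside the monomial to zero. As formal series, the numerator and denominator then share a factor, which carries all their dependence on the indices outside $T_0$. This factor cancels. Hence the coefficient vanishes unless $T_0=T$, and it depends only on $(O_j)_{j\in T}$.

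When $T_0=T$, the sum of $|\supp\beta|$ over the $c$-variables and of $|\supp\beta|-1$ over the $\ell$-variables is at least $|T|$. So the term is $\prec\delta^{|T|}$. Let $m_T$ be the sum of these terms, truncated at $d^{o(1)}\delta^{|T|}$. Cauchy--Schwarz handles the exceptional events.
\end{proof}

For $L=1$, the same division shows that with probability $1-O(d^{-K})$,
\begin{equation}\label{linear}
\EE[g|O_1,\dots,O_k]-\EE g=\sum_{\beta\ne0}c^g_\beta\,\omega_\beta+O(d^{-K}),
\end{equation}
where the $\omega_\beta\prec1$ do not depend on $g$. Our next step is to show that regularity survives $n$ observations.

\begin{lemma}\label{reg}
Let $r=1$ and $V\sim\mu_0$. With overwhelming probability, the law of $V$ given $O_1,\dots,O_l$ is regular for all $l\le n$.
\end{lemma}
\begin{proof}
These laws are log-concave. Each observation multiplies the density by at most $1/(\sigma p(y))$, where $p$ is the predictive density of $y$. Since $y\prec1$, this factor is at most $e^{\log^2d}$ with overwhelming probability. Stop the process when this bound fails, or when the covariance $C$ has norm larger than $\Lambda$.

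The eigenvalues of $\Sigma$ in some dyadic interval contribute at least $c/\log d$ to $\tr\Sigma^2$. Their eigenspace has dimension $d'\ge c\delta^{-2}/\log d\ge n\log^2d$. Before stopping, the density with respect to $\mu_0$ is at most $e^{d'}$. By (A), the marginal on this eigenspace has density at most $(C'\log d)^{d'}$, so its covariance has trace at least $cd'/\log^2d$. Hence $\tr(C\Sigma^2)\ge c/\log^3d$, and the law is regular until we stop.

Consider one step. Let $\tilde V$ be $V$ in isotropic position under its current law, and put $B=\EE[\tilde V\tilde V^T|O]-I$. Then $\EE B=0$, and the new covariance satisfies $C_+\preceq C^{1/2}(I+B)C^{1/2}$. We claim that $\EE B^2\preceq d^{o(1)}\delta^2I$.

For a unit vector $w$, apply \eqref{linear} to the coordinates of $g=\<w,\tilde V\>\tilde V$. The $c^g_m$ are the Taylor coefficients of
$$\EE_tg=\Cov_t(\<w,\tilde V\>,\tilde V)+\EE_t\<w,\tilde V\>\,\EE_t\tilde V,$$
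where the subscript denotes tilting by $e^{t\<\theta,V\>}$. A cumulant tensor with one index contracted against $w$ has Hilbert--Schmidt norm at most $d^{o(1)}$. By \eqref{contr}, the nonconstant coefficients of the covariance and of $\EE_t\<w,\tilde V\>$ are $\prec\delta$. Those of $\EE_t\tilde V$ are $\prec1$, and both means vanish at $t=0$. So $|Bw|\prec\delta$. Since $\EE|Bw|^4\le d^{O(1)}$, the claim follows.

If the density factor is at most $e^{\log^2d}$, then $\|I+B\|\le\log^5d$ by (B). Let $q=\lceil\log^{3/4}d\rceil$. On this event, the Lieb--Thirring inequality gives
$$\tr C_+^q\le\tr\big(C^q(I+B)^q\big)\le\tr\big(C^q(I+qB+q^2(\log d)^{5q}B^2)\big).$$
The last expression is always nonnegative, and its mean is at most $(1+d^{o(1)}\delta^2)\tr C^q$. Since $n\delta^2\le d^{-\varepsilon}$, the maximal inequality for supermartingales bounds the probability of stopping because of the covariance by $2d\Lambda^{-q}$. This is negligible.
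\end{proof}

\subsection{From small subsamples to the whole sample}

For $S\subset[n]=\{1,\dots,n\}$, let $\Y_S$ be the $\sigma$-algebra generated by the $Y_{ij}$ with $i,j\in S$. Let $\F_S$ be generated by $\Y_S$ and $(X_i)_{i\in S}$. Define
$$\Pi=\EE[\,\cdot\,|\Y_{[n]}],\qquad P_i=\EE[\,\cdot\,|\F_{[n]\setminus i}],\qquad Q_S=\prod_{i\in S}(I-P_i).$$
The $P_i$ commute. So every $g\in L^2$ has an orthogonal Hoeffding decomposition $g=\sum_Sg_S$, with $g_S=Q_S\EE[g|\F_S]$. The \emph{order} of $g$ is the largest $|S|$ with $g_S\ne0$.

We write $f=O_*(x)$ if $f=f_1+f_2$, where $\|f_1\|_2\le d^{o(1)}x$ and $\|f_2\|_1$ is negligible. An operator is $O_*(x)$ if this holds uniformly for the images of the unit ball of $L^2$. The relation is preserved by any $L^2$ contraction whose norm on $L^1$ is at most $d^{O(1)}$. This includes conditional expectations, and the projections onto orders at most, or larger than, a constant.

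For disjoint sets $S,J$, let $E_{S,J}=\EE[\,\cdot\,|\F_J\vee\Y_{S\cup J}]$.

\begin{lemma}\label{block}
Let $S$ be nonempty and of bounded size. Put $E=E_{S,S^c}$ and $Q=Q_S$, and let $\|g\|_2\le1$.
\begin{enumerate}
\item[(a)] If $g$ is $\F_S$-measurable, then $Eg-\EE[g|\Y_S]=O_*(\eta)$.
\item[(b)] For all $R,K$ there is $R'$ such that, if $g$ has order at most $R$, then the part of $Eg$ of order larger than $R'$ is $O_*(d^{-K})$.
\item[(c)] For every fixed $M$, $E(I-QE)^MQ=O_*(\delta^M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $\F_J\vee\Y_{S\cup J}$, the law of $(X_i)_{i\in S}$ has the form $L\pi$. Here $\pi$ is the product of the posteriors of the $X_i$ given their noisy inner products with the samples in $J$, computed with the prior $\mu_0$. By Lemma \ref{reg}, its factors are regular with overwhelming probability.

The density $L$ is proportional to $\prod_{i\in S}L_i$ times the likelihood of $\Y_S$, and this product is at most $d^{O(1)}$. Its normalizing constant is the density of the conditioning data with respect to a reference measure: use the prior $\mu_0$ for the inner products with $J$, and Lebesgue measure for the entries inside $S$. Those entries are $\prec1$. So for every $K$ we have $L\le d^{O(1)}$ with probability $1-O(d^{-K})$.

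We may therefore apply Lemma \ref{cluster} conditionally, with further samples as the $\theta_j$. For $\F_{S\cup J}$-measurable $g$ it gives
\begin{align}
(E_{S,J\cup j}-E_{S,J})g&=O_*(\delta)&&\text{if }j\notin S\cup J,\label{one}\\
Q_TEg&=O_*(\delta^{|T|})&&\text{if }T=(S\cup J)^c\text{ has bounded size}.\label{many}
\end{align}
For \eqref{many}, note that $Q_T$ annihilates $m_{T'}$ whenever $T'\ne T$.

(a) Enlarge $J$ from $\emptyset$ to $S^c$ one index at a time. The increments \eqref{one} are images under mutually orthogonal projections, so their sum is $O_*(\sqrt n\,\delta)$.

(b) Consider a component $g_U$ and a constant $k$. Group the components of $Eg_U$ which have at least $k$ indices outside $S\cup U$ according to the set $T$ of the first $k$ such indices. Each group is a product of $P_j$'s applied to $Q_TEg_U$. By \eqref{many} and orthogonality, the sum of all groups is $O_*(\eta^k)$. Sum over $U$ and take $k$ large.

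(c) For $i\in S$, let $E'=E_{S\setminus i,S^c\cup i}$ and $E''=E_{S\setminus i,S^c}$. By \eqref{one}, the operator $(E'-E'')P_i$ is $O_*(\delta)$; it is zero if $S=\{i\}$. Its adjoint is also $O_*(\delta)$. Indeed, truncating a unit vector of $L^2$ at height $d^K$ changes it by at most $d^{-K}$ in $L^1$, and the inner product of the truncation with any $O_*(\delta)$ function is at most $d^{o(1)}\delta$.

Let $\psi$ be in the range of $EQ$. Then $E'\psi=\psi$. Also $E''\psi=0$, because $E''E=E''=E''P_i$ and $P_iQ=0$. Thus $P_i\psi=P_i(E'-E'')\psi$. It follows that on this range, $I-Q$ agrees with an operator which is $O_*(\delta)$. Finally, $E(I-QE)=E(I-Q)E$, and $I-QE$ preserves the range of $Q$. Induction on $M$ completes the proof.
\end{proof}

\begin{proposition}\label{main}
Let $g$ have bounded order, let $\|g\|_2\le d^{O(1)}$, and let $x\ge d^{-O(1)}$. Suppose that for all fixed $R,K$ there is a function $g^\flat$ such that
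$$\|g^\flat\|_2\le d^{o(1)}x,\qquad\EE[g-g^\flat|\Y_S]=O_*(d^{-K})\quad\text{for all }|S|\le R.$$
Then $\Pi g=O_*(x)$.
\end{proposition}
\begin{proof}
We first treat one component $f_S$, with $\|f_S\|_2\le d^{O(1)}$ and $\EE[f_S|\Y_S]=O_*(\tau)$. For every $K$, there is a function $h^S$ of bounded order such that
\begin{equation}\label{push}
Q_Sh^S=h^S,\qquad\|h^S\|_2\le d^{o(1)}(\eta\|f_S\|_2+\tau),\qquad\Pi(f_S-h^S)=O_*(d^{-K}).
\end{equation}
Indeed, in the notation of Lemma \ref{block}, consider
$$h=f_S-(I-QE)^Mf_S=\sum_{l<M}(I-QE)^lQEf_S .$$
By (a), $h=O_*(\eta\|f_S\|_2+\tau)$. By (c) and $\Pi=\Pi E$, we have $\Pi(f_S-h)=O_*(d^{-K})$ for large $M$. By repeated use of (b), $h$ has bounded order up to $O_*(d^{-K})$. To obtain $h^S$, discard the negligible part of $h$, apply $Q$, and project onto bounded orders.

Now let $g$ have order $R$. Choose $g^\flat$ for this $R$ and a large $K$. We may remove its components of order larger than $R$, since they do not affect the hypothesis. Put $f=g-g^\flat$. We eliminate the components of $f$ of size $r=0,1,\dots,R$ in turn. The constant component is $O(d^{-K+o(1)})$, and we discard it.

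Suppose that the current function $f$ has no components of size less than $r$, and that $\EE[f|\Y_S]=O_*(\tau)$ for all $|S|\le R$. For $|S|=r$ we have $\EE[f_S|\Y_S]=\EE[f|\Y_S]$. Replace each such $f_S$ by $h^S$, with the precision in \eqref{push} chosen so that $\Pi f$ changes by $O_*(\tau)$. This preserves the bound on the conditional expectations.

The components of $h^S$ are indexed by sets of bounded size containing $S$. Each such set contains boundedly many $S$. Therefore
$$\Big\|\sum_{|S|=r}h^S\Big\|_2\le d^{o(1)}\Big(\eta\Big\|\sum_{|S|=r}f_S\Big\|_2+n^R\tau\Big).$$
After boundedly many repetitions, the components of size $r$ have total norm at most $d^{o(1)}n^R\tau$. Discard them, and pass to $r+1$ with $n^R\tau$ in place of $\tau$.

At the end, only parts of the added functions remain. If $K$ was large enough, we obtain a function $g'$ of bounded order with
$$\|g'\|_2\le d^{o(1)}(\eta\|g\|_2+x),\qquad\Pi(g-g')=O_*(x).$$
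The second relation shows that $g'$ again satisfies the hypothesis: subtract the $L^2$ part of $\Pi(g-g')$ from each $g^\flat$. Since $\eta\le d^{-\varepsilon/2}$, boundedly many repetitions of the whole procedure reduce the norm to $d^{o(1)}x$.
\end{proof}

\subsection{The score is a polynomial}

\begin{proposition}\label{score}
Let $p$ be the density of $Y$. For every coordinate $e$ and every fixed $D\ge1$,
$$\|\partial_e\log p(Y)+\varphi_D(Y)\|_2\le d^{o(1)}\eta^{D/8}.$$
\end{proposition}
\begin{proof}
Put $g_D=\xi_e/\sigma-\varphi_D(Y)$. This function has bounded order, and $\Pi g_D=-\partial_e\log p-\varphi_D$. Gaussian integration by parts and Lemma \ref{poly} give
\begin{equation}\label{uncor}
|\EE[g_Du(Y)]|\le C\eta^{D/8}\|u\|_2
\end{equation}
for every polynomial $u$ of bounded degree. We claim that for $S$ of bounded size, $t=\EE[g_D|\Y_S]$ can be approximated in $L^2$ by such polynomials in $Y_S=(Y_{ij})_{i,j\in S}$, to any precision $d^{-K}$.

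Let $\gamma$ be the centered Gaussian density with covariance $s^2I$. Let $F$ be a polynomial in $(X_i)_{i\in S}$ and $Y_S$, of bounded degree and with coefficients at most $d^{O(1)}$. For every $K$, the signed density of $Y_S$ under $F\,d\PP$ is within $d^{-K}$ in $L^1$ of $\gamma u_F$, where $u_F$ is a polynomial with the same two properties.

This follows by induction on $|S|$. Expand $F$ into monomials. Integrate out one sample $X_i$ by Lemma \ref{edge}, taking $\pi=\mu_0$ and $g$ equal to $L_i$ times a monomial. The variances of $\phi$ differ from $s^2$ by $\prec\delta$, so we may expand $\phi$ around variance $s^2$. The result is a fixed Gaussian density in the $i$-th row, multiplied by a polynomial in that row and the remaining samples. As $Y_S\prec1$, the uniform error gives an $L^1$ error. Apply the induction hypothesis to the coefficients, with a finer precision.

Apply this to $F=1$ and to $F=\EE[g_D|\F_S]$. The coefficients of $u_F$ are determined by boundedly many moments of $\gamma u_F$. Hence they are $O(1/\sigma)$ for the second choice, while those of $u_1-1$ are $O(\sqrt\eta)$ by Lemma \ref{cum}. So $u=u_F\sum_{l<M}(1-u_1)^l$ approximates $t$ in $L^1(\PP)$ to any prescribed polynomial precision. By Lemma \ref{poly} and H\"older's inequality, $\|u\|_4\le C\|u\|_1=O(1/\sigma)$. Also $\|t\|_4=O(1/\sigma)$. Interpolation proves the claim.

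Together with \eqref{uncor}, the claim gives $\|\EE[g_D|\Y_S]\|_2\le C\eta^{D/8}$ for every fixed $D$. Thus Proposition \ref{main} applies to $g_D$, with $x=\eta^{D/8}$ and $g^\flat=\varphi_{D'}-\varphi_D$ for large $D'$. We get $\Pi g_D=O_*(\eta^{D/8})$. Since $\|\Pi g_D\|_4\le d^{O(1)}$, truncation turns this into the stated $L^2$ bound.
\end{proof}

\subsection{Comparing two distributions}

Take two systems as above, built from $\mu$ and from $\nu$. Let $p_t,q_t$ be the densities of $Y$ when $a=e^{-t}$, and let $R_t=\log(q_t/p_t)$. Let $\alpha_m=\kappa_m(q_t)-\kappa_m(p_t)$, which is proportional to $e^{-mt}$. Put
$$\alpha(z)=\sum_m\frac{\<\alpha_m,z^{\otimes m}\>}{m!},\qquad
\Delta_t^2=\sum_{m\le D}\frac{|\alpha_m|^2}{m!},\qquad\tau_t=-\frac12\frac{d}{dt}\Delta_t^2 .$$
Then $\Delta_0$ is the quantity $\Delta$ in \eqref{Delta} for the two systems. Define
$$\Omega(v,x)=\EE\min\big(1,e^{x+\sqrt v\,\Gamma-v/2}\big).$$
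This is $\int\min(p,e^xq)$ when $p,q$ are the densities of $\Gamma$ and $\Gamma+\sqrt v$.

\begin{proposition}\label{compare}
Let $t_0$ correspond to $\sigma=d^{-b}$, for a fixed $b>0$, and let $D\ge D(\varepsilon,K)$. Then, uniformly for bounded $x$,
$$\int\min(p_{t_0},e^xq_{t_0})=\Omega(\Delta^2,x)+o(1),\qquad d_{TV}(p_{t_0},q_{t_0})=O(\Delta+d^{-K}).$$
\end{proposition}
\begin{proof}
Put $\rho=d^{-K-1}$. Fix $t\ge t_0$ with $\Delta_t=O(1)$, and write $p,q$ for $p_t,q_t$. Let $\varphi^p,\varphi^q$ be the vector fields with coordinates $\varphi_D$. For large $D$, Proposition \ref{score} shows that they are within $\rho$ of $-\nabla\log p$ and $-\nabla\log q$, in $L^2(p)$ and $L^2(q)$ respectively. Lemma \ref{cum} gives $\|\alpha_m\|=o(1)$ for $m\ge2$, and $|\alpha_m|\le n\|\alpha_m\|\le\rho$ for fixed $m>D$. For polynomials,
\begin{equation}\label{change}
\EE_qf=\EE_p[e^{\alpha(\nabla)}f].
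\end{equation}
By Lemma \ref{poly}, the two $L^2$ norms are therefore equivalent in bounded degree.

Let $T$ be the polynomial whose $q$-symbol is $\alpha$, truncated to degree $D$. Put
$$u=\varphi^p-\varphi^q-\nabla T,\qquad f=\<\varphi^p,u\>-\operatorname{div}u .$$
For every polynomial $h$ of degree at most $2D$, integration by parts gives
$$\EE_p[fh]=\EE_p\<u,\nabla h\>+O(\rho\|u\|_2\|h\|_2).$$
In particular, $\|f\|_2=O(\|u\|_2)$ and $\EE_pf=O(\rho\|u\|_2)$. Now let $h$ have $p$-symbol $e^\alpha-1$, truncated to degree $2D$, so that $\|h\|_2=O(\Delta_t+\rho)$. Write $\approx$ for equality up to $(o(\Delta_t)+O(\rho))\|u\|_2$. By \eqref{change} and Lemma \ref{poly},
\begin{align*}
\EE_q\<\varphi^p-\varphi^q,u\>=\EE_qf&\approx(h,f)_p\approx\EE_p\<\nabla h,u\>\approx\sum_e(\partial_eh,u_e)_p\\
&=\sum_e\EE_q[(\partial_e\alpha)(\nabla)u_e]\approx\EE_q\<\nabla T,u\>.
\end{align*}
Hence $\|u\|_2=o(\Delta_t)+O(\rho)$, and so
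\begin{equation}\label{grad}
\int\min(p,q)\,|\nabla R_t-\nabla T|^2=o(\Delta_t^2)+O(\rho^2).
\end{equation}

By Lemma \ref{poly}, $\EE_q|\nabla T|^2=(1+o(1))\tau_t$. The variance of $|\nabla T|^2$ is $o(\Delta_t^3)$. Indeed, its expansion by (D) involves four tensors $\alpha_m$, joined in two pairs by the gradient indices, and some block meets both pairs. List third a tensor of the second pair which meets that block, and list its partner fourth. The third tensor then contributes $\|\alpha_m\|=o(1)$ to (C). With \eqref{grad}, this gives
\begin{equation}\label{const}
\int\min(p,q)\,\big||\nabla R_t|^2-\tau_t\big|=o(\Delta_t)+O(\rho).
\end{equation}

Both densities follow the Ornstein--Uhlenbeck flow. For the smooth functions $F$ used below, integration by parts gives
\begin{equation}\label{flow}
\frac d{dt}\EE_{p_t}F(R_t)=-\EE_{p_t}\big[(F''-F')(R_t)\,|\nabla R_t|^2\big].
\end{equation}
At $t_1=C\log d$, with $C$ large, both are within $\rho^2$ of the standard Gaussian in total variation.

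Suppose that $\Delta\le1$, and take $F(R)=e^R/(1+e^R)$. Then $|F''-F'|\le C\min(1,e^R)$ and $\EE_pF(R)=\frac12-\frac14\int(p-q)^2/(p+q)$. Integrate \eqref{flow} from $t_0$ to $t_1$, using \eqref{grad} and $\Delta_t\le e^{-t}\Delta$. At time $t_0$ we get $\int(p-q)^2/(p+q)=O(\Delta^2+\rho^2\log d)$. This proves the second assertion, which is trivial for $\Delta>1$.

For the first assertion, suppose that $\Delta$ is bounded. A direct computation gives
$$\partial_v\Omega=\tfrac12(\partial_x^2-\partial_x)\Omega=-\frac{e^{-(x-v/2)^2/2v}}{\sqrt{8\pi v}},\qquad|\partial_v\Omega|\le\frac{\min(1,e^x)}{\sqrt v}.$$
Fix $v_*>0$ and let $v_t=v_*+\Delta_{t_0}^2-\Delta_t^2$. By \eqref{flow},
$$\frac d{dt}\EE_{p_t}\Omega(v_t,x+R_t)=2\,\EE_{p_t}\big[\partial_v\Omega(v_t,x+R_t)\,(\tau_t-|\nabla R_t|^2)\big].$$
By \eqref{const}, the integral over $[t_0,t_1]$ is $o(1)$. Thus
$$\EE_{p_{t_0}}\Omega(v_*,x+R_{t_0})=\Omega(v_*+\Delta^2,x)+o(1),$$
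and we let $v_*\to0$.

If $\Delta\to\infty$, start instead at the time when $\Delta_t$ equals a large constant $M$. The integral $\int\min(p_t,e^xq_t)$ is nondecreasing in $t$, so at $t_0$ it is at most $\Omega(M^2,x)+o(1)$. This tends to zero as $M\to\infty$. Passing to subsequences covers all cases.
\end{proof}

\subsection{Completing the proofs}

We first remove the noise.

\begin{lemma}\label{noise}
Let all $L_i=1$. For every $K$, the following holds if $b$ is large enough. Add independent Gaussians of standard deviation at most $2d^{-b}$ to the entries of $W$, and redraw each diagonal entry of $Gr$ uniformly in its rounding interval of length $d^{-b}$. This changes the law of $Gr$ by $O(d^{-K})$ in total variation.
\end{lemma}
\begin{proof}
By approximation, assume that $\mu_0$ has a smooth density $e^{-\psi}$. By \cite[Theorem 5.14]{LV}, $\psi\le\min\psi+Cd$ on the ball of radius $1/9$. Convexity gives $|\nabla\psi(x)|/9\le\<\nabla\psi(x),x\>+Cd$, so $\int|\nabla\psi|\,d\mu_0=O(d)$.

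By \eqref{H}, the $n$-th largest eigenvalue of $\Sigma$ is at least $1/d$. One-dimensional isotropic log-concave densities are bounded. So the distance from $\Sigma^{1/2}X_i$ to the span of the other samples is below $x$ with probability $O(x\sqrt d)$. The diagonal entries of $Gr^{-1}$ are the inverse squares of these distances. Hence there is a smooth cutoff $\chi$, a function of $\tr Gr+\tr Gr^{-1}$, which equals $1$ with probability $1-O(d^{-K})$ and vanishes when this sum exceeds $d^{C(K)}$.

Let $X$ be the matrix with rows $X_i$, and let $B$ be symmetric with $|B|\le2$. The vector field $\frac12B\,Gr^{-1}X$ moves $Gr=X\Sigma X^T$ with velocity $B$. Integrating by parts along it gives
$$|\EE[\chi\,\partial_Bf(Gr)]|\le d^{C'(K)}\sup|f|.$$
So the cut-off density of $Gr$ changes in $L^1$ by at most $d^{C'(K)}$ times the length of any translation. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
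The two estimates follow from Lemma \ref{noise} and Proposition \ref{compare} with $L_i=1$, since $1-\Omega(\Delta^2,0)=2\Phi(\Delta/2)-1$.

For the test, we work at $t=0$, where Lemmas \ref{cum} and \ref{poly} still apply, and pass to subsequences. Suppose that $\Delta$ converges to a positive limit; if $\Delta\to0$ there is nothing to prove. Let $T$ have $q$-symbol $\alpha$, truncated to degree $D$. Under $q$, it has mean zero and variance $\Delta^2+o(1)$. Its higher cumulants tend to zero by (D). Indeed, a connected term with at least three factors has a block of size at least three, or has a factor paired with two others, which we list between them. In both cases (C) gains a factor $o(1)$.

By \eqref{change}, the $p$-symbol of $T$ is obtained by applying $e^{-\alpha(\nabla)}$ to its $q$-symbol. The full contractions with a single copy of $\alpha$ contribute $-\Delta^2$. Every other contraction gains a factor $\|\alpha_m\|=o(1)$. So $T$ is asymptotically Gaussian with variance $\Delta^2$ under both laws, with means $0$ and $-\Delta^2$. The polynomial $T+\Delta^2/2$ is as required.

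If $\Delta\to\infty$, take the least $m$ with $|\alpha_m|\to\infty$, the lower norms being bounded. Let $T$ have $q$-symbol $\<\alpha_m,z^{\otimes m}\>/|\alpha_m|$. By \eqref{change}, it has bounded variance under both laws, and its means differ by $|\alpha_m|-O(1)$. Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Lemma \ref{noise}, we may replace $Gr$ by $(N,Y)$ at time $t_0$. Let $w(x),w'(x)$ be the two probabilities of $N=x$. Call $x$ \emph{good} if each of its coordinates has probability at least $d^{-b-3}$ under both measures. Since $N_i\le d$ with overwhelming probability, the other values contribute $o(1)$ to $\sum_x\min(w(x),w'(x))$.

Given a good $x$, the samples are independent, with densities $L_i\le d^{b+3}$. By Proposition \ref{compare}, the conditional densities $p,q$ of $Y$ satisfy
$$\int\min(wp,w'q)=w\,\Omega\big(\Delta(x)^2,\log(w'/w)\big)+o(w+w').$$
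This is uniform in $w'/w$, because both main terms are at most $\min(w,w')$. Summing over $x$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Take $R=2D$. The two laws of $N$ are within $nd^{-K}$. Consider a monomial of degree at most $D$ in the inner products of $R$ samples. Its second moments are bounded, and by (B) its conditional means given good lengths are at most $d^{o(1)}$. By Cauchy--Schwarz, the two conditional means differ by $O(d^{-K/2})$ on average over good lengths. For large $K$, Markov's inequality and a union bound show that, with probability $1-o(1)$, all such differences are at most $d^{-K/4}$. Then $\Delta(N)=o(1)$, and Theorem \ref{T2} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Let $R,K$ be given by Corollary \ref{C1} for $\varepsilon/2$, and fix $m>R+2K+3$. Take a polynomial of degree $m$ with distinct roots in $(1,2)$, and perturb its constant term slightly. The two sets of roots have the same power sums of orders less than $m$, and different sums of reciprocals. Repeat each set $\lfloor(d-1)/m\rfloor$ times. This gives two diagonal covariance matrices in a dimension $d'<d$, which we use to rescale $d'$ coordinates of $Z$.

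The Gram matrix of $R$ samples is then a sum of $d'/m$ i.i.d.\ random symmetric matrices. The summands have a density and all moments, and their cumulants of orders less than $m$ agree in the two models. For such sums, the Edgeworth expansion determined by these cumulants has error $o(d^{-(m-3)/2})$ in total variation \cite[Section 19]{BR}. After a common normalization, Corollary \ref{C1} applies. So the two randomly rotated samples of size $n$ are within $o(1)$ in total variation.

After the random rotation, the first diagonal entry of the inverse covariance converges in probability to the average reciprocal of the roots. Append the remaining $d-d'$ coordinates of $Z$. Rotate by $\pi/4$ in the plane of the first coordinate and an appended one, and number these two coordinates $1$ and $2$. The entry $(1,2)$ of the inverse covariance now has different limits in the two models. No estimator can be close to both.
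\end{proof}

\begin{remark}
The degree $D$ must grow as $\varepsilon\to0$. For the two spectra in the last proof, all $\kappa_G$ with fewer than $m$ edges agree, while \eqref{example} shows that the models become distinguishable at $n\asymp d^{1-2/m}$. Our results do not cover the case where $n$ is proportional to the effective dimension.
\end{remark}

\begin{remark}
The polynomial in Proposition \ref{score} is obtained by solving a linear system whose coefficients are moments of $Y$ of order at most $2D$. When all $L_i=1$, it depends on $\mu$ only through moments of bounded order.
\end{remark}

\end{document}
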